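\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\indep}{\mathrel{\perp\mspace{-9mu}\perp}}

\title{Bounding the Error of the Causal Bridge\\ with a Single Cauchy--Schwarz Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely the regression of an outcome on a treatment and a proxy comes to solving the {\em causal bridge} equation. Meng, Chung, Brahma, Henao and Carin proved that its average error is at most $CR\sqrt{2I}$, where $C$ is a Lipschitz constant, $R$ bounds the unobserved confounder, and $I$ is a conditional mutual information. We give a short proof that uses one Cauchy--Schwarz inequality and one elementary integral, and assumes nothing from information theory beyond the definition of $I$. It rests on the fact that the regression residual has the same distribution under the two laws that $I$ compares. The argument gives the bound with $CR$ replaced by the standard deviation of that residual, so it also covers unbounded confounders.
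\end{abstract}

\section{Introduction}

When a treatment and an outcome share a cause that is not measured, their association need not reflect a causal effect. Indirect measurements of the hidden cause, called {\em proxies}, can sometimes repair this \cite{kuroki,miao}. With one proxy on the side of the treatment and another on the side of the outcome, the effect can be recovered, under a completeness condition, from a {\em bridge function} that solves an integral equation \cite{miao,cui}.

Meng et al.\ \cite{meng} examined an explicit approximate solution of this equation. Their main theorem (Theorem 3 in \cite{meng}) bounds its average error through the information that the treatment proxy holds about the confounder, once the outcome proxy and the treatment are known. Their proof imports a sharp inequality between differences of means and Kullback--Leibler (KL) divergence, applies it at each value of the proxies, and averages twice.

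This paper shows that the imported inequality and the averaging steps can both be dropped. The average error is a single inner product, and the squared norm that Cauchy--Schwarz calls for can be computed exactly.

\medskip\noindent{\bf In summary:}
\begin{enumerate}[topsep=1mm,itemsep=0mm,leftmargin=6mm]
\item We prove the theorem of \cite{meng} from the definitions, with the same hypotheses, bridge function and constant (Section~\ref{sec:bound} and Appendix~\ref{ap:main}).
\item The same proof replaces bounded support by a finite residual variance. The bound therefore extends to the Gaussian model that \cite{meng} uses as an illustration (Corollary 1).
\end{enumerate}

\section{Related Work}

Identification from proxies was developed by Kuroki and Pearl \cite{kuroki} and by Miao, Geng and Tchetgen Tchetgen \cite{miao}, with a semiparametric theory in \cite{cui}. The error bound treated here is due to Meng et al.\ \cite{meng}, who draw on Pinsker's inequality and on the sub-Gaussian argument of Xu and Raginsky \cite{xu}.

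Inequalities of this shape appeared earlier outside causal inference. For a bounded variable, Tao \cite{tao} bounded the change in a conditional expectation by the square root of a conditional mutual information, and Ahlswede \cite{ahlswede} found the best constant. Polyanskiy and Wu \cite[Corollary 7.11]{pw} deduce a version from Pinsker's inequality. The theorem of \cite{meng} follows from it by recentering, rescaling and data processing. Liang, Mitra and Wibisono \cite[Appendix H]{liang} bound a covariance by mutual information when only one of the two variables is sub-Gaussian. Our variance bound is a conditional relative of theirs.

Our analytic device is also borrowed: write the KL divergence as an integral along the segment between two laws, and apply Cauchy--Schwarz. Nishiyama \cite{nishiyama} and Nishiyama and Sason \cite{ns} use it to bound the divergence by means and variances, and \cite[Proposition 1]{ns} obtains Pinsker's inequality from the same integral. Closest to our calculation is that of Bolley and Villani \cite{bv}, who insert a weight in the Cauchy--Schwarz step and then control the weight by an exponential moment. Our contribution is to apply the device directly to the bridge error, where the weight has a constant second moment along the segment and needs no such control.

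\section{Background on the Bridge and its Error}\label{sec:background}

Write $X$ for the treatment, $Y\in\mathbb{R}$ for the outcome, $U\in\mathbb{R}^{d_U}$ for the unobserved confounder, and $Z$ and $W$ for the treatment and outcome proxies. All variables take values in standard Borel spaces, and densities need not exist. We fix a treatment value $x$ with $\E[\,|Y|\mid x]<\infty$.

In the graphical model of \cite{meng}, $U$ points to every other variable, and the remaining edges are $Z\to X$, $X\to Y$ and $W\to Y$. We need only one of the independences that this graph encodes.

\medskip\noindent{\bf Assumption 1 (A1)} (Treatment Proxy):
$$(W,Y)\indep Z\mid (U,X).$$

An exact bridge function satisfies $\E[Y\mid x,Z]=\E[b(W,x)\mid x,Z]$. The candidate $b$ of \cite{meng}, and its {\em residual} $r$, are defined by
\begin{align*}
f(W,U)=\E[Y\mid x,W,U],\qquad b(W,x)=\E[f(W,U)\mid W,x],\qquad r=f(W,U)-b(W,x).
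\end{align*}
By A1, $\E[Y\mid x,W,U,Z]=f(W,U)$. The tower property then gives $\E[Y\mid x,Z]=\E[f(W,U)\mid x,Z]$. This identity is also the starting point in \cite{meng}, and it is our only use of A1. The average error is thus
\begin{align}
\bar\eta:=\E_{Z\sim p(Z|x)}\big|\,\E[Y\mid x,Z]-\E[b(W,x)\mid x,Z]\,\big|
=\E_{Z\sim p(Z|x)}\big|\,\E[r\mid x,Z]\,\big|. \label{eq:eta}
\end{align}

Let $P$ be the law of $(U,W,Z)$ given $X=x$. Let $Q$ be the law obtained by keeping $(W,Z)$ and redrawing $U$ from $p(U\mid W,x)$. By definition, the conditional mutual information, in nats, is
\begin{align}
I(U;Z\mid W,x)=\E_Q[L\log L],\qquad L=\frac{dP}{dQ}, \label{eq:info}
\end{align}
and it is $+\infty$ if $P$ is not absolutely continuous with respect to $Q$. When densities exist, $L=p(u\mid w,x,z)/p(u\mid w,x)$. We use the conventions $0\log 0=0$ and $0\cdot\infty=0$.

\medskip\noindent{\bf Theorem 1} \cite[Theorem 3]{meng}
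{\em~If $f(W,U)$ is $C$-Lipschitz in $U$ and $\|U\|\le R$ almost surely, then the function $b$ above satisfies}
\begin{align*}
\bar\eta\le CR\,\sqrt{2I(U;Z\mid W,x)}.
\end{align*}

\section{Bounding the Error through the Residual}\label{sec:bound}

\noindent{\bf A Variance Bound for the Bridge~}
Redrawing $U$ from $p(U\mid W,x)$ does not change the law of $(U,W)$. Hence $r$ has the same second moment under $P$, under $Q$, and under every mixture of the two. Multiplying $r$ by a sign that depends on $Z$ preserves this property, and a suitable sign makes the mean equal to $\bar\eta$ under $P$ and to zero under $Q$. This leads to the following result, which contains Theorem 1. Appendix~\ref{ap:main} gives the whole proof.

\medskip\noindent{\bf Theorem 2} (Average Error and Residual Variance)
{\em~If $\sigma^2:=\E[r^2\mid x]$ is finite, then
\begin{align}
\bar\eta\le\sigma\,\sqrt{2I(U;Z\mid W,x)}. \label{eq:main}
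\end{align}
Under the hypotheses of Theorem 1, $\sigma\le CR$.}

\medskip
Theorem 2 places no restriction on the size of $U$. For Lipschitz $f$, it is enough that $U$ can be predicted from $W$ with finite mean squared error.

\medskip\noindent{\bf Corollary 1} (Unbounded Confounders)
{\em~Let $f(w,\cdot)$ be $C$-Lipschitz on $\mathbb{R}^{d_U}$ for every $w$. Let $W=\Psi(U)+\varepsilon\in\mathbb{R}^{d_W}$, where $\E[\|\varepsilon\|^2\mid x]\le\tau^2$ and $\Psi$ has a $K$-Lipschitz left inverse $\Phi:\mathbb{R}^{d_W}\to\mathbb{R}^{d_U}$. Then}
\begin{align*}
\bar\eta\le CK\tau\,\sqrt{2I(U;Z\mid W,x)}.
\end{align*}

See Appendix~\ref{ap:cor} for the proof. As an example, \cite{meng} illustrates Theorem 1 with a Gaussian structural equation model in which $Y=\alpha_{YX}X+\alpha_{YW}W+\alpha_{YU}U+\varepsilon_Y$ and $W=\alpha_{WU}U+\varepsilon_W$. No finite $R$ exists in that model. Corollary 1 applies whenever $\alpha_{WU}\ne0$, with $C=|\alpha_{YU}|$, $K=1/|\alpha_{WU}|$ and $\tau^2=\mathrm{Var}(\varepsilon_W)$.

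\medskip\noindent{\bf Connection to Earlier Proofs~}
To compare proofs, we count the results they import as well as the steps they display.
\begin{enumerate}[label=$\roman*$),topsep=1mm,itemsep=1mm,leftmargin=7mm]
\item The proof in \cite{meng} starts from a bound at each $(w,z)$. In the form taken from \cite{xu}, this bound needs the variational formula for KL divergence, Hoeffding's lemma, and an optimization over an exponent. A triangle inequality and two uses of Jensen's inequality follow.
\item The shortest route we can assemble from the literature goes through Pinsker's inequality, as in \cite{pw}. One recenters $f$ at the midpoint of its range, bounds the error by a supremum norm times a total variation distance, and then proves Pinsker's inequality for that distance. The last step takes an integral identity and Cauchy--Schwarz \cite{ns}.
\item Our proof of \eqref{eq:main} applies an integral identity and Cauchy--Schwarz to the error itself. These are the two steps that $ii$) spends on Pinsker's inequality alone, and the passage through total variation disappears. Boundedness enters only afterwards, to give $\sigma\le CR$.
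\end{enumerate}

\section{Conclusions}

The error bound of Meng et al.\ follows from a single Cauchy--Schwarz inequality along the segment from $Q$ to $P$, because the second moment of the residual is constant on that segment. The argument also shows that a finite residual variance is all the bound requires.

\medskip\noindent{\bf Limitations~}
$i$) As in \cite{meng}, the bound measures the fit to the bridge equation, and further assumptions are needed to turn it into a bound on the causal effect. $ii$) It involves the unobserved $U$, so in general it cannot be evaluated from data alone.

\appendix

\section{Proofs (Theorem 2 and Corollary 1)}

Throughout the appendix, every expectation is conditional on $X=x$, and $I=I(U;Z\mid W,x)$.

\subsection{Proof of Theorem 2, and hence of Theorem 1}\label{ap:main}

If $\sigma=0$ then $\bar\eta=0$. We may therefore assume that $I<\infty$, so that $L$ exists.

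Let $s=s(Z)\in\{-1,1\}$ be the sign of $\E[r\mid Z]$, with $s=1$ at zero. Then $\E_P[sr]=\bar\eta$ by \eqref{eq:eta}. Under $Q$, the residual has mean zero given $(W,Z)$, so $\E_Q[sr]=0$.

For $0\le t<1$, put $L_t=1-t+tL>0$. Since $(U,W)$ has the same law under $P$ and $Q$, we have $\E_Q[r^2L_t]=(1-t)\sigma^2+t\sigma^2=\sigma^2$. By Cauchy--Schwarz,
\begin{align}
\bar\eta^{\,2}=\big(\E_Q[sr(L-1)]\big)^2
\le\E_Q[r^2L_t]\;\E_Q\Big[\frac{(L-1)^2}{L_t}\Big]
=\sigma^2\,\E_Q\Big[\frac{(L-1)^2}{L_t}\Big]. \label{eq:cs}
\end{align}
Multiply \eqref{eq:cs} by $1-t$ and integrate over $t$. The nonnegative function $(1-t)(L-1)^2/L_t$ is the $t$-derivative of $L\log L_t-L_t$. Hence Tonelli's theorem, \eqref{eq:info} and $\E_Q[L]=1$ give
\begin{align*}
\tfrac12\,\bar\eta^{\,2}\le\sigma^2\,\E_Q[L\log L-L+1]=\sigma^2 I,
\end{align*}
which is \eqref{eq:main}.

Under the hypotheses of Theorem 1, the values of $f(W,U)$ for fixed $W$ lie in an interval of length $2CR$. Their variance $\E[r^2\mid W]$ is at most their mean squared distance from its midpoint, which is at most $C^2R^2$. Thus $\sigma\le CR$. \hfill$\blacksquare$

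\subsection{Proof of Corollary 1}\label{ap:cor}

The conditional mean minimizes squared error, and $U=\Phi(\Psi(U))$. Therefore
\begin{align*}
\sigma^2\le\E\big[\big(f(W,U)-f(W,\Phi(W))\big)^2\big]
\le C^2\,\E\big[\|\Phi(\Psi(U))-\Phi(W)\|^2\big]\le C^2K^2\tau^2,
\end{align*}
and Theorem 2 gives the claim. \hfill$\blacksquare$

\end{document}
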